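# Incentive Security of Stablecoins with Purchasable Governance: A Closed Form Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stablecoins whose contract holds one collateral asset and cannot observe its dollar price, and in which every position, including control of the price feed, can be bought at market value. A protocol is secure if no buyer profits by seizing collateral or holding it to ransom. We prove that in every secure protocol the coin's value in collateral exceeds a floor, fixed one period earlier, by at most the protocol's franchise value. For i.i.d. returns and a given ratio below one of franchise value to supply, a collar option attains the least possible volatility. Suppose further that the coin's convenience yield falls linearly in its variance and is below the discount rate $\rho$ net of demand growth. We then find the exact yield at which participation in a secure protocol becomes possible. With log-normal returns of volatility $\sigma$ and users who act every $h$ years, this threshold is asymptotic to $2\rho\sigma\sqrt{h\log(1/h)}$, whereas the known non-attack condition requires more than $\rho$. For Lévy log-prices of finite variance, the threshold vanishes as $h\to0$ exactly when there are no jumps.

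## 1 Introduction

Somebody has to tell a stablecoin contract what its collateral is worth, and whoever does so can move collateral from one class of users to another. When this power belongs to a tradable token and there is no legal recourse, the deterrent is the value that the token would lose. Huo et al. [1] value the positions in a Maker-like system in closed form and derive a non-attack condition. If attacks have no outside cost and can take all the collateral, their condition forces the interest rate to be a multiple of the discount rate. They suggest that a user veto would help, but do not model one. Klages-Mundt et al. [2] conjecture that fully decentralized stablecoins with flexible governance have no equilibrium with lasting participation at realistic parameter values.

Behind both papers is a question about all designs: how stable can a coin be, and at what cost, if nobody is trusted? We answer it in a model that leaves the rules of the contract unrestricted.

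*Related work.* Governance attacks are documented in [3], and their proceeds are called governance extractable value [4]. The usual defense makes the value that a corrupt oracle forfeits exceed the value that it can misallocate. This is the security condition of [1], of Augur [5], and of recent work on prediction markets [6], which also relies on a trusted reviewer. Budish [7] shows how costly similar reasoning makes consensus. Buterin [8] has observed informally that it makes a stablecoin extract more than the discount rate from its users. Other negative results concern arbitrage against fixed redemption prices [9], or demand shocks and commitment over issuance [10], rather than capture of the price feed.

Several of our ingredients are borrowed. Future rents as a bond for honesty go back to Klein and Leffler [11]. Our basic inequality has the form of Levin's dynamic enforcement constraint [12], and truncated transfers are familiar from informal insurance [13]. Our lower bound combines a simulation argument in the style of [14] with the observation that renegotiation undoes destructive threats [15]. Attacks by commitment are studied in [16]. Collared payoffs [17], frequent settlement with termination [18,19], and the acceptance of some drift from the peg [20] have all been proposed on chain. We know of no earlier work that bounds the peg of every contract by its franchise value, or that finds the optimal contract.

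*Non-custodial stablecoins.* We use the vocabulary of [1]. A contract holds collateral (COL). Stablecoin (STBL) holders have the senior claim on it, vaults absorb price risk, and governance tokens (GOV) carry control rights and fee income. We do not assume Maker's rules. The contract may use any voting scheme, timelock, veto, dispute game, token issuance or burning rule.

*Incentive compatibility.* As in [1,2], a system must deter attacks and must be worth joining. We call the first property *security* and the second *viability*. An attacker may buy STBL and vaults as well as GOV. This matters because a veto that protects users from governance can also be bought and abused.

*This paper.* Section 2 sets out the model. In Section 3 we bound the peg of every secure protocol (Theorem 1) and build protocols that meet the bound (Theorem 2). For i.i.d. returns, this gives the exact frontier between franchise value and volatility (Theorem 3). Under two assumptions on demand, we then obtain a necessary and sufficient condition for participation (Theorem 4), which we solve in closed form for log-normal returns. Section 4 shows that the log-normal threshold is correct within an asymptotic factor of two for arbitrary demand of bounded duration. It also treats price jumps and on-chain signals. All proofs are in Appendix B.

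## 2 Model

Table 1 lists the notation.

**Table 1.** Model components

| Variable | Definition |
|---|---|
| $h$ | Years between dates at which users can act |
| $e^{R_t}$ | Dollar return on COL |
| $N_t$ | Collateral in the contract |
| $B_t,V_t,G_t$ | Market values of all STBL, vaults and GOV |
| $W_t$ | Franchise value |
| $X_t,\ v_t$ | STBL supply and annualized variance |
| $b,\ \lambda$ | Convenience yield of a perfect peg, and aversion to variance |
| $\rho,\ \delta$ | Net discount rate, and interest rate paid to GOV |

*Collateral.* Dates are $t=0,1,\dots$, and dollar amounts are discounted at the risk-free rate. The price of COL is $S_t=S_{t-1}e^{R_t}$, where the $R_t$ are i.i.d. with $\mathbb E e^{R}=1$ and $\mathbb E R^2<\infty$. The *log-normal case* is $R\sim N(-\sigma^2h/2,\sigma^2h)$.

Agents value payments by their expectation in dollars. Let $\mathbb Q$ be the measure under which the returns are i.i.d. with law $e^x\,\mathbb P(R\in dx)$. A future payment of COL is then worth its $\mathbb Q$-expectation in COL today. All balances and market values below are in COL.

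*Protocols.* A contract is a possibly randomized state machine with a public transcript. It receives messages and deposits of COL, pays out COL, and issues positions. It cannot read $S_t$. Every privilege, including the right to report a price, belongs to a position, and any position other than STBL or a vault counts as GOV. Anyone can also act from fresh addresses, which have no privileges.

At date $t$, everyone first observes $R_t$. Positions can then be bought at market value, after which there are finitely many rounds of interaction with the contract. We write $\mathcal H_t$ for the history of prices and messages at the end of date $t$.

A *strategy* for a set of positions controls those positions and any number of fresh addresses. It may depend on past prices, the transcript and private randomness. A *protocol* consists of a contract, prescribed strategies for all owners and entrants, and nonnegative market values for the positions along the prescribed play. Prescribed strategies keep no secrets from one date to the next.

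Let $B_t,V_t,G_t$ be the total market values just after $R_t$ is observed. Let $N_t$ be the COL that all owners together could withdraw at that moment. It is determined by the state of the contract and is normally its balance. The *franchise value* is

$$W_t=B_t+V_t+G_t-N_t. \tag{1}$$

*Attacker's perspective.* At any date an attacker can buy any bundle $\theta$ of positions at its market value $p(\theta)$. The attacker has no budget limit and no outside cost, so $\alpha=0$ in the notation of [1].

Suppose that one side plays $\tau$ and everyone else plays $\tau'$. Let $C_k$ be the first side's net withdrawals from the start of date $t$ to the end of date $k$. Its payoff is $\pi(\tau\mid\tau')=\mathbb E^{\mathbb Q}[\liminf_k C_k]$. To exclude doubling strategies, we set the payoff to $-\infty$ if $\inf_kC_k$ is not integrable.

In a *raid*, the attacker plays $\tau$ while the others follow their prescribed strategy $\tau^0$. In a *ransom*, the attacker commits to the threat $\tau$, pays the others what they could get by resisting it, and takes the rest of the collateral.

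**Definition 1.** A protocol is *secure* if, at almost every history of the prescribed play, every bundle $\theta$ and every strategy $\tau$ for it satisfy

$$\pi(\tau\mid\tau^0)\le p(\theta), \tag{2}$$

$$N_t-\sup_{\tau'}\pi(\tau'\mid\tau)\le p(\theta). \tag{3}$$

Condition (2) extends the non-attack condition of [1] to all bundles. Whenever the two sides' payoffs add up to $N_t$, it implies (3), since the others can answer a threat with $\tau^0$. Condition (3) matters for contracts that destroy or strand COL. Without it, a contract that burns everything whenever two reports disagree would count as secure, although any reporter could hold it hostage.

*Holders' perspective.* The supply at the end of date $t$, its dollar return, and its annualized variance are

$$X_t=\mathbb E^{\mathbb Q}[B_{t+1}\mid\mathcal H_t],\qquad Z_{t+1}=\frac{e^{R_{t+1}}B_{t+1}}{X_t},\qquad v_t=\frac1h\operatorname{Var}(\log Z_{t+1}\mid\mathcal H_t).$$

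We take $X_t$ to be finite. The last two quantities are defined on $\{X_t>0\}$, with $v_t=\infty$ if $\log Z_{t+1}$ is not square integrable. Note that $\mathbb E[Z_{t+1}\mid\mathcal H_t]=1$, and that an exact peg has $v_t=0$.

Each unit of supply gives its holder a convenience yield of $b-\lambda v_t$ per year, where $b,\lambda>0$. Here $b$ plays the role of the outside return in [1]. Nobody pays more for a position than the COL and convenience that it brings. Summing over owners and entrants gives the participation constraint.

**Definition 2.** A protocol is *viable* if $\sum_t\mathbb E^{\mathbb Q}X_t<\infty$ and, for every $t\ge0$,

$$W_t\le\mathbb E^{\mathbb Q}_t\sum_{k\ge t}h\,(b-\lambda v_k)X_k, \tag{4}$$

where $\mathbb E^{\mathbb Q}_t$ conditions on everything known once $R_t$ is observed.

## 3 Equilibrium Analysis

We first take the franchise value as given and find the best peg that it can secure. We then require the peg to generate that franchise value.

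### 3.1 The Peg w/o Participation Constraint

**Theorem 1 (Security bound).** *In every secure protocol, $W_t\ge0$ for all $t$. For each $t\ge1$ there is an $\mathcal H_{t-1}$-measurable $L_t\ge0$ such that, almost surely,*

$$L_t\le B_t\le L_t+W_t. \tag{5}$$

Thus STBL is a quantity of COL fixed before the price moves, plus an adjustment that the franchise value must cover. Extra collateral does not widen this range, and neither does any dispute procedure. If the positions are together worth exactly the collateral, as in a frictionless capital structure, STBL is as volatile as COL.

If $W_t\le\kappa B_t$ with $\kappa<1$, then (5) places $B_t$ in $[L_t,L_t/(1-\kappa)]$. We now show that every payoff in such a band can be secured.

Fix $\rho>0$, $r=1/(1+\rho h)$, $\kappa\in[0,1)$ and $\delta=\rho\kappa$. Fix a measurable function $y:\mathbb R\to[\underline y,\bar y]$ with $\underline y=(1-\kappa)\bar y$ and $\mathbb E^{\mathbb Q}y(R)=1$. There are finitely many indivisible GOV tokens. Each operates its own *slice* of the system, and STBL is a basket of claims on all slices. A slice with supply $X$ holds $\bar yX$ in escrow, and each date has three steps.

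1. *Report.* The token's owner submits $\hat y\in[\underline y,\bar y]$. A missing or invalid report counts as $\underline y$.
2. *Settlement.* The escrow pays $\hat yX$ to STBL, $(1-\kappa)(\bar y-\hat y)X$ to vaults, and $\kappa(\bar y-\hat y)X$ to the token's owner.
3. *Renewal.* Put $X'=r\hat yX$. Anyone may subscribe to the new STBL claims, at total price $(1+\delta h)X'$, or to the new vault claims, at total price $(1-\kappa)(\bar y-1)X'$. Excess subscriptions are refunded pro rata. The token's owner posts $\kappa(\bar y-1)X'$. If all three amounts are paid, the owner receives the fee $\delta hX'$ and $\bar yX'$ enters escrow. Otherwise all payments are refunded and the slice closes for good.

At date 0 only renewal takes place, with a given initial supply. Token owners are prescribed to report $y(R_t)$ and post their share. Users subscribe in full to a slice if and only if all of its reports have been correct. This refusal to renew is the users' veto. It removes the offending token and leaves the other slices running.

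**Theorem 2 (Implementation).** *With each position valued at the present value of its cash flows, this protocol is secure. For $t\ge1$ it satisfies*

$$B_t=y(R_t)X_{t-1},\qquad X_t=rB_t,\qquad W_t=\kappa B_t.$$

Security holds whatever share of GOV the attacker buys, so the attack threshold $\zeta$ of [1] drops out. Governance also absorbs a share $\kappa$ of the price risk, which is what lets the protocol use the whole band.

It remains to choose $y$. For $\kappa\in[0,1)$ put $w=-\log(1-\kappa)$ and

$$v^*(\kappa)=\frac1h\min_{a\in\mathbb R}\mathbb E\big[\operatorname{dist}(R,[a,a+w])^2\big], \tag{6}$$

and put $v^*(1)=0$. For a minimizing $a$, the *collar protocol* uses

$$y(R)=c\exp\big(-\min\{\max\{R,a\},a+w\}\big),$$

where $c$ makes $\mathbb E^{\mathbb Q}y(R)=1$. Its dollar return is

$$Z=c\Big[1-\big(1-e^{R-a}\big)_++\big(e^{R-a-w}-1\big)_+\Big]. \tag{7}$$

The short put is the collateral shortfall valued in [1]. The long call comes from security: after a large rise in COL, the coin must break its peg upward.

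Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and define

$$\Lambda(d)=\phi(d)-d\,\Phi(-d),\qquad \Psi(d)=2\big[(1+d^2)\Phi(-d)-d\,\phi(d)\big].$$

**Theorem 3 (Frontier).** *Let $\kappa\in[0,1)$. If a secure protocol has $W_{t+1}\le\kappa B_{t+1}$ almost surely, then $v_t\ge v^*(\kappa)$ on $\{X_t>0\}$. The collar protocol attains equality.*

*In the log-normal case, with $s=\sigma\sqrt h$ and $d=w/(2s)$,*

$$v^*(\kappa)=\sigma^2\Psi(d). \tag{8}$$

*In that case, every $\mathcal H_t$-measurable target $m$ and every $\varepsilon\ge0$ also satisfy*

$$\mathbb P\big(|\log Z_{t+1}-m|>\varepsilon\mid\mathcal H_t\big)\ge2\Phi(-d-\varepsilon/s). \tag{9}$$

*The collar protocol attains (9) for all $\varepsilon$ at once, with $m=\log c$.*

For log-normal returns, the collar is therefore optimal for every loss that increases with the absolute log deviation from the peg.

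### 3.2 The Peg w/ Participation Constraint

A better peg needs more franchise value, and franchise value comes from the convenience of the peg. To close this loop we specify demand.

**Assumption 1.** Holders carry forward at most a fraction $r=1/(1+\rho h)$ of the discounted value of their coins: $X_t\le rB_t$ for $t\ge1$.

Here $\rho$ is the discount rate net of demand growth, and $r$ corresponds to the discount factor in [1].

**Assumption 2.** $b<\rho$.

This is the regime that [1] cannot secure. With $\alpha=0$ and all collateral exposed, the condition there requires a share $\zeta$ of future fees to cover the collateral. For a collateral factor $\beta<1$, it needs $\delta\ge\rho/(\zeta\beta)>\rho$ in our notation.

Define

$$f(\kappa)=\rho\kappa+\lambda v^*(\kappa),\qquad b^*=\min_{\kappa\in[0,1]}f(\kappa). \tag{10}$$

The first term of $f$ is the rent that keeps governance honest. The second is the cost of the remaining volatility.

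**Theorem 4 (Participation threshold).** *Under Assumptions 1 and 2:*

1. *If $b<b^*$, every secure and viable protocol has $X_t=0$ for all $t$.*
2. *If $b\ge b^*$, let $\bar\kappa\in[0,1)$ be the largest solution of $f(\kappa)=b$. Every secure and viable protocol has $W_t\le\bar\kappa B_t$ for $t\ge1$, and $v_t\ge v^*(\bar\kappa)$ on $\{X_t>0\}$. Its total convenience surplus is at most a fraction $\rho\bar\kappa/b$ of that of a trusted issuer with an exact peg and the same initial supply.*
3. *The collar protocol with parameter $\kappa$ is viable if and only if $f(\kappa)\le b$, and then holders, vaults and governors are each willing to take part. At $\kappa=\bar\kappa$ it attains all three bounds in part 2.*

Parts 1 and 2 cover nonstationary protocols, including those that vary fees, collateral or rules with the whole history. The conjecture of [2] is informal, and the theorem shows which part of it holds in this model. If returns have unbounded support, then $v^*(\bar\kappa)>0$, so an exact peg is impossible. Below $b^*$ no coin is possible at all. From $b^*$ on, an approximate peg supports participation forever.

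Among viable collars, a monopolist would charge $\delta=\rho\bar\kappa$. Holders earn $b-f(\kappa)$ net of fees, so they prefer the minimizer of $f$. We can find it under a mild condition.

**Assumption 3.** Returns are log-normal and $\rho\sqrt h<2\lambda\sigma\phi(0)$.

**Proposition 1 (Optimal interest rate).** *Under Assumption 3, the equation*

$$e^{2sd}\Lambda(d)=\frac{\rho\sqrt h}{2\lambda\sigma} \tag{11}$$

*has a unique positive solution $d^\circ$. The unique minimizer of $f$ is $\kappa^\circ=1-e^{-2sd^\circ}$, and $b^*=\rho\kappa^\circ+\lambda\sigma^2\Psi(d^\circ)$. As $h\to0$ with $\rho,\sigma,\lambda$ fixed,*

$$b^*\sim\rho\kappa^\circ\sim2\rho\sigma\sqrt{h\log(1/h)}. \tag{12}$$

*For fixed $b\in(0,\rho)$, the share of surplus lost to decentralization is*

$$1-\frac{\rho\bar\kappa}{b}=\exp\Big(-(1+o(1))\frac{\log^2(1-b/\rho)}{8\sigma^2h}\Big).$$

Table 2 gives rounded values. For the same $\rho$, with $\zeta=1/2$ and $\beta=2/3$, the condition of [1] needs an interest rate of at least 30% for every $h$.

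**Table 2.** The threshold for $\sigma=80\%$, $\rho=10\%$ and $\lambda=1$

| $h$ | $\kappa^\circ$ | Interest rate $\rho\kappa^\circ$ | Annual STBL volatility | $b^*$ |
|---|---|---|---|---|
| Week | 0.38 | 3.8% | 6.7% | 4.3% |
| Day | 0.18 | 1.8% | 4.6% | 2.0% |
| Hour | 0.048 | 0.48% | 2.1% | 0.52% |

## 4 Governance Attacks in Richer Markets

We now relax three features of the preceding analysis in turn.

First, demand might grow for a long time, or be largest in the states where security is most needed. For an arbitrary nonzero supply process, define its *duration* as

$$h\sum_tt\,\mathbb E^{\mathbb Q}X_t\Big/\sum_t\mathbb E^{\mathbb Q}X_t.$$

The collar protocol has duration $1/\rho$. The next result uses neither Assumption 1 nor Assumption 2.

**Theorem 5 (Arbitrary demand).** *In the log-normal case, fix $\sigma,\lambda,D>0$ and $\varepsilon\in(0,1)$. For all sufficiently small $h$, a secure and viable protocol with nonzero supply of duration at most $D$ can exist only if*

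$$b\ge(1-\varepsilon)\frac{\sigma}{D}\sqrt{h\log(1/h)}.$$

By (12), the collar with $\rho=1/D$ meets this bound within an asymptotic factor of two.

Second, prices may jump, and faster settlement cannot divide a jump into smaller moves.

**Proposition 2 (Jumps).** *Let $R$ be the increment over time $h$ of a fixed Lévy process with finite variance, Lévy measure $\nu$ and $\mathbb Ee^R=1$. For $\kappa\in(0,1)$ put*

$$v^J(\kappa)=\min_{a\in[-w,0]}\int\operatorname{dist}(x,[a,a+w])^2\,\nu(dx),$$

*and put $v^J(1)=0$. Then*

$$\lim_{h\to0}b^*=\inf_{\kappa\in(0,1]}\big[\rho\kappa+\lambda v^J(\kappa)\big].$$

*The limit is zero if and only if $\nu=0$.*

Third, the contract may see data correlated with the dollar price, such as exchange rates between crypto assets.

**Proposition 3 (On-chain signals).** *Suppose that the contract also reads an exogenous, tamper-proof signal $I_t$, revealed together with $R_t$. Let the pairs $(I_t,R_t)$ be i.i.d. and jointly Gaussian, with $\operatorname{Var}(R_t\mid I_t)=\sigma_I^2h>0$. Then Theorem 1 holds with $L_t$ depending also on $I_t$. The variance lower bound of Theorem 3 and, under Assumptions 1 and 2, part 1 of Theorem 4 hold with $\sigma$ replaced by $\sigma_I$.*

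## 5 Conclusion

In our model, franchise value has to cover one period's adjustment of the coin rather than the whole stock of collateral, and no contract can make do with less. This fixes the best peg, the interest rate that sustains it, and the point at which participation becomes impossible. A band on the price feed, together with the users' right not to renew, is optimal among all contracts.

The construction relies on idealizations. Users observe the price exactly, can act at every date, and are not censored. They coordinate on abandoning a token that has misreported, and attackers hold no derivatives outside the system. The coin has a stable total return rather than a permanent price of one dollar, because moves beyond the collar are not recovered. Finding the frontier when users see noisy prices, or act at different times, remains open.

## References

1. Huo, L., Klages-Mundt, A., Minca, A., Münter, F.C., Wind, M.R.: Decentralized governance of stablecoins with closed form valuation. arXiv:2109.08939 (2021)
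2. Klages-Mundt, A., Harz, D., Gudgeon, L., Liu, J.Y., Minca, A.: Stablecoins 2.0: Economic foundations and risk-based models. ACM AFT (2020)
3. Gudgeon, L., Perez, D., Harz, D., Livshits, B., Gervais, A.: The decentralized financial crisis. arXiv:2002.08099 (2020)
4. Werner, S.M., et al.: SoK: Decentralized finance (DeFi). arXiv:2101.08778 (2021)
5. Peterson, J., et al.: Augur: a decentralized oracle and prediction market platform. arXiv:1501.01042
6. Liu, J., Yang, S., Zhao, X., Nayak, K., Zhang, F.: The oracle is not enough: Secure settlement for prediction markets. arXiv:2611.31866 (2026)
7. Budish, E.: Trust at scale: The economic limits of cryptocurrencies and blockchains. Quarterly Journal of Economics 140 (2025)
8. Buterin, V.: Post on X on decentralized stablecoins (January 2026)
9. Molinet, K., Filos-Ratsikas, A.: A theoretical approach to stablecoin design via price windows. arXiv:2602.15981 (2026)
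10. d'Avernas, A., Maurin, V., Vandeweyer, Q.: Can stablecoins be stable? Working paper (2022)
11. Klein, B., Leffler, K.B.: The role of market forces in assuring contractual performance. Journal of Political Economy 89 (1981)
12. Levin, J.: Relational incentive contracts. American Economic Review 93 (2003)
13. Coate, S., Ravallion, M.: Reciprocity without commitment. Journal of Development Economics 40 (1993)
14. Fischer, M.J., Lynch, N.A., Merritt, M.: Easy impossibility proofs for distributed consensus problems. Distributed Computing 1 (1986)
15. Maskin, E., Moore, J.: Implementation and renegotiation. Review of Economic Studies 66 (1999)
16. Landis, D., Schwartzbach, N.I.: Stackelberg attacks on auctions and blockchain transaction fee mechanisms. ECAI (2023)
17. Eskandari, S., et al.: On the feasibility of decentralized derivatives markets. arXiv:1802.04915 (2018)
18. Fries, C., et al.: Implementing a financial derivative as smart contract. arXiv:1903.00067 (2019)
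19. Robinson, D.: The Rainbow Network: An off-chain decentralized synthetics exchange. White paper (2019)
20. Building index-tracking assets on top of options instead of debt. Ethereum Research forum, topic 25036 (2026)
21. Prékopa, A.: On logarithmic concave measures and functions. Acta Scientiarum Mathematicarum 34 (1973)

## A Derivative Analysis

### A.1 Sensitivity of the Residual Variance

For a standard normal $\xi$ and $d\ge0$, integration by parts gives

$$\Lambda(d)=\mathbb E(\xi-d)_+,\qquad\Psi(d)=\mathbb E(|\xi|-d)_+^2,\qquad\Psi'(d)=-4\Lambda(d).$$

Writing $\phi(d+x)=\phi(d)e^{-dx-x^2/2}$ under the integrals shows that, as $d\to\infty$,

$$\Lambda(d)\sim\phi(d)/d^2,\qquad\Psi(d)\sim4\phi(d)/d^3. \tag{13}$$

The function $\Lambda$ is the convolution of $\phi$ with $x\mapsto(-x)_+$. A convolution of log-concave functions is log-concave [21], so $\Lambda$ is log-concave.

### A.2 Sensitivity of the Threshold

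In the log-normal case, substitute $\kappa=1-e^{-2sd}$ into $f$. By (8) this gives $F(d)=\rho(1-e^{-2sd})+\lambda\sigma^2\Psi(d)$, and

$$F'(d)=4\lambda\sigma^2e^{-2sd}\big[\eta-e^{2sd}\Lambda(d)\big],\qquad\eta=\frac{\rho\sqrt h}{2\lambda\sigma}. \tag{14}$$

## B Proofs

**Theorem 1**

*Proof.* Fix $t\ge1$ and a history $\omega$ up to the end of date $t-1$. It determines the state of the contract, and hence $N=N_t$. Write $B(x),V(x),G(x),W(x)$ for the values when $R_t=x$, and call this situation world $x$. By Fubini's theorem, for almost every $\omega$ there is a set $A$ of returns, of full measure, on which (2) and (3) hold. Fix $x,x'\in A$.

Any strategy $\tau$ in one world has a *blind version* $\hat\tau$ that can be played in any world. It privately draws a fictitious price path from $\mathbb Q$, conditioned on $\omega$ and on the date-$t$ return of the original world. It then applies $\tau$ to this path and to the real transcript.

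Let $\tau^0$ be the prescribed strategy of the STBL owners and entrants in world $x$. Let $\tau'$ be any strategy for the vault and GOV positions in world $x'$. Compare two plays.

- In world $x'$, an attacker buys all STBL and plays $\hat\tau^0$. The others play $\tau'$.
- In world $x$, an attacker buys all vaults and GOV and plays $\hat\tau'$. The others play $\tau^0$.

Under $\mathbb Q$, both plays feed a price path starting from $x$ to $\tau^0$, and an independent path starting from $x'$ to $\tau'$. The contract starts in the same state and sees neither path. The transcripts, with each action labeled by its side, therefore have the same law. Payoffs depend only on this law. By (2) in world $x$,

$$\pi_{x'}(\tau'\mid\hat\tau^0)=\pi_x(\hat\tau'\mid\tau^0)\le V(x)+G(x).$$

Take the supremum over $\tau'$, and apply (3) in world $x'$ to the threat $\hat\tau^0$. This gives

$$B(x')\ge N-V(x)-G(x)=B(x)-W(x). \tag{15}$$

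Taking $x'=x$ shows that $W_t\ge0$. The same argument with a single world shows that $W_0\ge0$.

Now let $L_t(\omega)$ be the essential infimum of $B(x')$ under the law of $R$. It is measurable, being the supremum of the rationals $q\ge0$ with $\mathbb P(B(R)<q)=0$. We have $B(x)\ge L_t$ for almost every $x$, and (15) gives $B(x)-W(x)\le L_t$ for every $x\in A$. ∎

**Theorem 2**

*Proof.* *Values.* Consider a slice with supply $X$ at a date $t\ge1$, and write $y=y(R_t)$. Its STBL and vault claims are worth their settlement amounts, $yX$ and $(1-\kappa)(\bar y-y)X$.

Since $\mathbb E^{\mathbb Q}y(R)=1$, the amounts posted by vaults and by the token's owner equal their expected settlements. Expected supply shrinks by the factor $r$ at each date. The present value of the fees from date $t$ on is thus

$$\delta h\frac{r}{1-r}\,yX=\kappa yX.$$

The token is therefore worth $\kappa(\bar y-y)X+\kappa yX=\kappa\bar yX$. The escrow is $\bar yX$, so the slice contributes $\kappa yX$ to $W_t$. This proves the stated identities. At date 0, a token with initial supply $X'$ is worth $\kappa X'/r$.

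*False reports.* Suppose that the attacker holds the token and fractions $\theta_B,\theta_V$ of the slice's STBL and vault claims. Reporting $\hat y$ instead of $y$ raises its settlement receipts by

$$\Delta=(\hat y-y)X\big[\theta_B-(1-\kappa)\theta_V-\kappa\big].$$

The bracket lies in $[-1,1-\kappa]$. If $\hat y<y$, then $y\le\bar y$ gives

$$\Delta\le(y-\underline y)X=\big(y-(1-\kappa)\bar y\big)X\le\kappa yX.$$

If $\hat y>y$, then $y\ge\underline y$ gives

$$\Delta\le(1-\kappa)(\bar y-y)X=(\underline y-y+\kappa y)X\le\kappa yX.$$

The token's market value exceeds its correct settlement amount by exactly $\kappa yX$. Hence we have shown:

$(\ast)$ Whatever it reports, the attacker's settlement receipts from a slice are at most the market value of its positions in that slice.

If the attacker does not hold the token and the report is correct, $(\ast)$ is immediate.

*Ransom.* The others can report correctly on their own tokens and never pay in again. By $(\ast)$, they then receive at least $N_t-p(\theta)$ at date $t$, whatever the attacker does. At date 0 we have $N_0=0$ and the same conclusion is trivial. This proves (3).

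*Raid.* Call a slice *clean* if all of its reports have been correct. Only the attacker's tokens can misreport, and only the attacker ever funds a slice that is not clean.

For $k\ge t$, let $A_k$ be the sum of three amounts: $C_{k-1}$, the date-$k$ market value of the attacker's positions in open clean slices, and the escrow of all other open slices. Here $C_{t-1}=0$, so $A_t=p(\theta)$. We claim that $A_k$ is a $\mathbb Q$-supermartingale, and we check this slice by slice.

- In a slice that is not clean, the attacker only moves its own COL into and out of escrow. This leaves $A_k$ unchanged.
- If a clean slice receives a false report, $(\ast)$ shows that the attacker's receipts are at most the value of its positions. The slice is then no longer clean.
- If a clean slice receives a correct report, STBL and vault claims pay their values. New vault claims cost their expected value, and new STBL claims cost at least theirs. After settlement, the token's remaining value is $\kappa yX=\kappa X'/r$. Closing the slice gives its owner zero, and renewing gives
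$$-\kappa(\bar y-1)X'+\delta hX'+\kappa\bar yX'=(\kappa+\delta h)X'=\kappa X'/r.$$

The renewal computation also covers date 0. Net flows and values are bounded at each fixed date, so the claim follows.

Finally, $C_k\le A_{k+1}$. If $\inf_kC_k$ is integrable, Fatou's lemma gives

$$\mathbb E^{\mathbb Q}\big[\liminf_kC_k\big]\le\liminf_k\mathbb E^{\mathbb Q}A_{k+1}\le p(\theta).$$

Otherwise the payoff is $-\infty$. This proves (2). ∎

**Theorem 3**

*Proof.* The objective in (6) is continuous in $a$ and tends to infinity as $|a|\to\infty$, so the minimum exists.

Condition on $\mathcal H_t$ with $X_t>0$. By Theorem 1,

$$L_{t+1}\le B_{t+1}\le L_{t+1}+\kappa B_{t+1}.$$

Hence $B_{t+1}\in[L_{t+1},e^wL_{t+1}]$, and $L_{t+1}>0$ because $X_t>0$. We can therefore write $\log Z_{t+1}=R_{t+1}+Y+m_0$, where $Y\in[0,w]$ and $m_0$ is $\mathcal H_t$-measurable. For every $\mathcal H_t$-measurable $m$,

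$$|\log Z_{t+1}-m|\ge\operatorname{dist}\big(R_{t+1},[m-m_0-w,\;m-m_0]\big). \tag{16}$$

Taking $m=\mathbb E[\log Z_{t+1}\mid\mathcal H_t]$ gives $v_t\ge v^*(\kappa)$.

The collar's function $y$ takes values in $[ce^{-a-w},ce^{-a}]$, so Theorem 2 applies to it. It also satisfies $|\log Z-\log c|=\operatorname{dist}(R,[a,a+w])$. Its variance is therefore at most $v^*(\kappa)$, and equality follows from the lower bound.

In the log-normal case, an interval of given length has the greatest probability when it is centered at $\mathbb ER$. So for every interval $J$ of length $w$,

$$\mathbb P(\operatorname{dist}(R,J)>\varepsilon)\ge2\Phi\Big(-\frac{w/2+\varepsilon}{s}\Big).$$

Equality holds for all $\varepsilon$ when $J$ is centered, and only then. Together with (16), this gives (9). It also shows that the centered interval is the minimizer in (6), with value

$$h^{-1}\mathbb E(s|\xi|-w/2)_+^2=\sigma^2\Psi(d).$$ ∎

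**Theorem 4**

*Proof.* The function $\sqrt{hv^*}$ is nonincreasing and 1-Lipschitz in $w$. It tends to zero as $w\to\infty$, by dominated convergence. So $v^*$ and $f$ are continuous on $[0,1]$. Since $f(1)=\rho>b$, the solution $\bar\kappa<1$ exists whenever $b\ge b^*$.

Take a secure and viable protocol. Assumption 1 and the definition of $X_k$ give $\mathbb E^{\mathbb Q}_tX_k\le r^{k-t+1}B_t$ for $k\ge t\ge1$. Hence

$$h\,\mathbb E_t^{\mathbb Q}\sum_{k\ge t}X_k\le B_t/\rho. \tag{17}$$

By (4) and (17), $W_t\le\kappa_0B_t$ for all $t\ge1$, where $\kappa_0=b/\rho<1$.

Suppose that $W_t\le\kappa B_t$ for all $t\ge1$, with $\kappa<1$. Theorem 3 gives $v_k\ge v^*(\kappa)$ whenever $X_k>0$. Applying (4) and (17) again, we obtain $W_t\le T(\kappa)B_t$ for all $t\ge1$, where

$$T(\kappa)=\big(b-\lambda v^*(\kappa)\big)_+/\rho.$$

The map $T$ is continuous and nondecreasing, and $T(\kappa_0)\le\kappa_0$. Its iterates from $\kappa_0$ therefore decrease to a fixed point $\kappa_\infty$, and $W_t\le\kappa_\infty B_t$ almost surely for all $t\ge1$. Either $\kappa_\infty=0$ or $f(\kappa_\infty)=b$.

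*Part 1.* If $b<b^*$, then $\kappa_\infty=0$. Hence $v_k\ge v^*(0)$ whenever $X_k>0$, while $\lambda v^*(0)=f(0)>b$. Theorem 1 and (4) give

$$0\le W_0\le-h\big(f(0)-b\big)\sum_k\mathbb E^{\mathbb Q}X_k.$$

So every $X_k$ vanishes almost surely.

*Part 2.* If $b\ge b^*$, then $\kappa_\infty\le\bar\kappa$ in both cases. This gives the bound on $W_t$, and Theorem 3 gives the bound on $v_t$. The total surplus satisfies

$$\mathbb E^{\mathbb Q}\sum_kh(b-\lambda v_k)X_k\le h\rho\bar\kappa\,\frac{\mathbb E^{\mathbb Q}X_0}{1-r}.$$

A trusted issuer with an exact peg obtains the same expression with $b$ in place of $\rho\bar\kappa$.

*Part 3.* In the collar protocol, $W_t$ is the present value of the fees $\delta hX_k$, and $v_k=v^*(\kappa)$. So (4) holds exactly when $\delta\le b-\lambda v^*(\kappa)$, that is, when $f(\kappa)\le b$. Holders then gain $h(b-f(\kappa))X_k\ge0$ at each date. Vault claims are fairly priced, and governors receive the fees. At $\kappa=\bar\kappa$, all three bounds of part 2 are equalities. ∎

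**Proposition 1**

*Proof.* The function $e^{2sd}\Lambda(d)$ is log-concave. It equals $\phi(0)>\eta$ at $d=0$ and tends to zero as $d\to\infty$. It therefore equals $\eta$ at exactly one point $d^\circ>0$. By (14), $F$ strictly decreases before $d^\circ$ and strictly increases after it, toward $f(1)=\rho$. This gives the minimizer and the formula for $b^*$.

As $h\to0$, we have $\Lambda(d^\circ)\le\eta\to0$, so $d^\circ\to\infty$. Taking logarithms in (11) and using (13),

$$-(1+o(1))\,(d^\circ)^2/2=\log\eta.$$

Hence $d^\circ\sim\sqrt{\log(1/h)}$ and $\kappa^\circ\sim2sd^\circ$. By (13) again,

$$\lambda\sigma^2\Psi(d^\circ)\sim4\lambda\sigma^2\Lambda(d^\circ)/d^\circ\le2\rho s/d^\circ=o(sd^\circ).$$

This proves (12).

Now fix $b\in(0,\rho)$. For each $\kappa\in(0,b/\rho)$, (8) gives $f(\kappa)\to\rho\kappa<b$, so eventually $\bar\kappa>\kappa$. As $\bar\kappa\le b/\rho$, it follows that $\bar\kappa\to b/\rho$. Finally $1-\rho\bar\kappa/b=\lambda v^*(\bar\kappa)/b$, and the last claim follows from (8) and (13). ∎

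**Theorem 5**

*Proof.* Let $\mu$ be the probability measure on pairs of a date $t$ and a history that is proportional to $X_t\,d\mathbb Q$. On $\{X_t>0\}$ put $\kappa_t=\mathbb E^{\mathbb Q}[W_{t+1}\mid\mathcal H_t]/X_t\ge0$.

Constraint (4) at date 0, together with $W_0\ge0$, gives $\mathbb E_\mu v_t\le b/\lambda$. Summing (4) over the later dates gives

$$\sum_{t\ge0}\mathbb E^{\mathbb Q}W_{t+1}\le bh\sum_kk\,\mathbb E^{\mathbb Q}X_k,$$

so $\mathbb E_\mu\kappa_t\le bD$.

Conditional expectations in (5) give $L_{t+1}\ge(1-\kappa_t)X_t$, and hence $Z_{t+1}\ge(1-\kappa_t)e^{R_{t+1}}$. By Jensen's inequality, $\mathbb E[\log Z_{t+1}\mid\mathcal H_t]\le0$. Whenever $\kappa_t\le q<1$ for a constant $q$, we therefore have

$$v_t\ge\frac1h\mathbb E\big[(\log Z_{t+1})_+^2\mid\mathcal H_t\big]\ge\frac1h\mathbb E\big(R+\log(1-q)\big)_+^2=\frac{\sigma^2}{2}\Psi\Big(\frac s2-\frac{\log(1-q)}s\Big). \tag{18}$$

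Suppose that $bD<(1-\varepsilon)s\sqrt{\log(1/h)}$, and take $q=(1-\varepsilon/2)s\sqrt{\log(1/h)}$, which is below one for small $h$. Markov's inequality gives $\mu(\kappa_t\le q)\ge\varepsilon/2$.

The argument of $\Psi$ in (18) is asymptotic to $(1-\varepsilon/2)\sqrt{\log(1/h)}$. By (13),

$$\frac b\lambda\ge\mathbb E_\mu v_t\ge h^{(1-\varepsilon/2)^2/2+o(1)},$$

where the $o(1)$ term does not depend on the protocol. For small $h$ this contradicts $b\le h^{1/2+o(1)}$. ∎

**Proposition 2**

*Proof.* Write $v_h^*$ for $v^*$. Let $e^{h\chi}$ be the characteristic function of $R$, and let $\sigma^2$ be the Gaussian coefficient of the process. Finite variance makes $\chi$ twice differentiable, with $-\chi''(z)=\sigma^2+\int x^2e^{izx}\nu(dx)$.

The finite measure $h^{-1}x^2\,\mathbb P(R\in dx)$ has Fourier transform $-e^{h\chi}(\chi''+h\chi'^2)$, which tends to $-\chi''$. By Lévy's continuity theorem, it converges weakly to $x^2\nu(dx)$ plus an atom of mass $\sigma^2$ at zero.

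If an interval $J$ has zero in its interior, then $\operatorname{dist}(x,J)^2/x^2$ is bounded, continuous and zero near the origin. Hence

$$h^{-1}\mathbb E\operatorname{dist}(R,J)^2\to\int\operatorname{dist}(x,J)^2\,\nu(dx). \tag{19}$$

Fix $\kappa\in(0,1)$. Apply (19) to $[a,a+w]$ for $a\in(-w,0)$. Since the right side is continuous in $a$, we get $\limsup v_h^*(\kappa)\le v^J(\kappa)$.

For the reverse inequality, let $J_h=[a_h,a_h+w]$ be optimal in (6). Then $\mathbb E\operatorname{dist}(R,J_h)^2\le\mathbb ER^2=O(h)$, so $\operatorname{dist}(0,J_h)\to0$. Along any sequence $h\to0$, pass to a subsequence with $a_h\to a\in[-w,0]$. For each $\varepsilon>0$, eventually $J_h\subset[a-\varepsilon,a+w+\varepsilon]$. Applying (19) to this larger interval and letting $\varepsilon\to0$ gives $\liminf v_h^*(\kappa)\ge v^J(\kappa)$.

Thus $f$ converges pointwise on $(0,1]$ to $\rho\kappa+\lambda v^J(\kappa)$. Because $v^*_h$ is nonincreasing, for every $n$ we have

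$$\min_{1\le j\le n}f(j/n)-\rho/n\le b^*\le\inf_{\kappa\in(0,1]}f(\kappa).$$

Letting $h\to0$ and then $n\to\infty$ gives the stated limit.

If $\nu=0$, then $v^J=0$ and the limit is zero. If $\nu\ne0$, then $v^J(\kappa)\ge\int(|x|-w)_+^2\,\nu(dx)$, which is bounded away from zero for small $\kappa$. For the remaining $\kappa$, the term $\rho\kappa$ is bounded away from zero. So the limit is positive. ∎

**Proposition 3**

*Proof.* In the proof of Theorem 1, fix $I_t$ together with $\omega$. At each later date $k$, let a blind strategy draw its fictitious return from the $\mathbb Q$-conditional law of $R_k$ given the real signal $I_k$. The signals have the same law in the two plays. Given the signals, the two price paths are independent, and the path fed to each strategy has the same law in both plays. The transcripts again have the same law, so (5) holds with $L_t$ depending on $\omega$ and $I_t$.

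If $W_{t+1}\le\kappa B_{t+1}$, apply (16) conditionally on $I_{t+1}$. This gives

$$v_t\ge\frac1h\mathbb E\big[\operatorname{Var}(\log Z_{t+1}\mid\mathcal H_t,I_{t+1})\mid\mathcal H_t\big]\ge\sigma_I^2\,\Psi\Big(\frac{w}{2\sigma_I\sqrt h}\Big).$$

The proof of part 1 of Theorem 4 uses security only through $W_0\ge0$ and a continuous, nonincreasing lower bound of this form. It therefore applies with $\sigma_I$ in place of $\sigma$. ∎
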